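\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GPL}{\mathrm{GPL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainagain}{Theorem 1}
\newtheorem*{sharpagain}{Theorem 2}

\title{One Position at a Time: A Short Proof that Generalized\\ Plackett-Luce Diffusion Is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models on the symmetric group $S_n$ generate a permutation through a sequence of simple random transitions.
Zhang, Yang and Liao proved that generalized Plackett-Luce (GPL) transitions can carry any initial distribution exactly to any target.
Their proof routes probability mass through the group in $3n!/2+1$ steps.
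We give a two-paragraph proof of the same theorem.
It consists of one formula for the scores and the chain rule of probability, needs no lemmas, and uses $n-1$ steps.
In a separate argument, we determine the optimal number of steps: for $n\ge4$, it is two from the uniform distribution and three from an arbitrary one.
\end{abstract}

\section{Introduction}

Rankings, matchings and tours are all described by permutations, so distributions over $S_n$ arise throughout machine learning.
A general distribution has $n!-1$ degrees of freedom, far more than a classical family such as that of \citet{luce} and \citet{plackett}.
A diffusion model composes several transitions from a small family, and one must then ask which distributions it can reach.

\citet{zhang} answered this question for their model, SymmetricDiffusers.
Their main theorem says that a reverse process with GPL transitions can reach every distribution.
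The proof, in their Appendix E, starts from two lemmas on particular GPL distributions and divides $S_n$ into $n!/2$ pairs.
It gathers all mass at one permutation and then visits the pairs in turn, spending three transitions on each.
An induction with three invariants accounts for the mass already placed and the mass still in transit.

In this paper, we prove the theorem by running through the positions of a permutation instead of the elements of the group.
Step $t$ keeps the first $t-1$ entries, draws entry $t$ from its conditional distribution under the target, and shuffles the rest.
This is a GPL transition, and the chain rule finishes the argument.
The proof is exact, covers every initial distribution and every target, and lowers the number of steps from $3n!/2+1$ to $n-1$.
It is written out in full in Appendix~\ref{app:main}.
As a supplement, on which the short proof does not depend, we find the least possible number of steps for every $n$.

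\section{Related Works}

\textbf{Generative Models of Permutations.}
The GPL distribution and Theorem~\ref{thm:main}, apart from its step count, are due to \citet{zhang}.
Theirs is the only earlier proof that we know of.
\citet{severo} represent arbitrary distributions over $S_n$ by autoregressive and masked models of several encodings, including the draws of the Fisher-Yates shuffle.
\citet{he} enlarge the GPL family by recomputing the scores after each sampled entry.
Both works condition on the entries generated so far, as we do, but in different model classes.
Here the score matrix stays fixed within each transition, as the original theorem requires.

\textbf{Autoregression as Diffusion.}
The idea of generating one coordinate per reverse step is well known.
\citet{ho} and \citet{austin} observed that an autoregressive model reverses a process that masks coordinates one by one, and \citet{hoogeboom} developed this view further.
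Our proof applies their idea.
What we add is that one GPL transition can both preserve a prefix and extend it, so the state can stay in $S_n$ without a mask symbol.

\textbf{Probability Sharing and the Alias Method.}
The original proof resembles the sharing argument of \citet{sutskever} for deep belief networks, which delivers mass to one state at a time and was recently made exact by \citet{smirnov}.
Our supplementary result uses the alias method \citep{walker,kronmal}, whose standard proof we include, together with the pairing of permutations from \citet{zhang}.

\section{Reaching Any Distribution with GPL Transitions}

We begin with notation.
Let $n\ge2$, the case $n=1$ being trivial, and put $[n]=\{1,\ldots,n\}$.
We view $\sigma\in S_n$ as the list $(\sigma(1),\ldots,\sigma(n))$, and write $\sigma_{\le t}$ and $\sigma_{<t}$ for its prefixes of length $t$ and $t-1$.
We set $\log0=-\infty$ and $e^{-\infty}=0$.
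Section~\ref{sec:gpl} recalls the model, Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:sharp} concerns the number of steps.

\subsection{The GPL Reverse Process}\label{sec:gpl}

\textbf{The GPL Distribution.}
Take an $n\times n$ matrix of \emph{scores} $s_{ij}\in\R\cup\{-\infty\}$.
For $i=1,\ldots,n$ in order, choose $\sigma(i)$ among the values $j$ not yet used, with probability proportional to the \emph{weight} $e^{s_{ij}}$.
This sampler defines a distribution provided that it never reaches a row in which every unused value has weight zero.
That distribution is
\begin{equation}\label{eq:gpl}
\GPL_s(\sigma)=\prod_{i=1}^n\frac{e^{s_{i,\sigma(i)}}}{\sum_{j=i}^n e^{s_{i,\sigma(j)}}},
\end{equation}
where the product is read as zero if a numerator vanishes.

\textbf{GPL Steps.}
A \emph{GPL step} is a Markov transition on $S_n$ that draws the next state from a GPL distribution.
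As in the theorem of \citet{zhang}, the scores may equal $-\infty$ and may depend on the time and on the current state $y$.
One may equivalently draw a rearrangement $\sigma$ and move to $y\circ\sigma$, as their implementation does.
Indeed, Eq.~\eqref{eq:gpl} gives $\GPL_s(y\circ\sigma)=\GPL_{s'}(\sigma)$ for $s'_{ij}=s_{i,y(j)}$.
We number the states in the order in which they are generated.

\subsection{One Position per Step}\label{sec:main}

A single GPL draw cannot in general follow the chain rule, because row $t$ is fixed before the first $t-1$ entries are sampled.
This obstacle disappears when those entries are copied from the current state, since the scores may depend on that state.
This leads to the following theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $Y_0\in S_n$ have any distribution, and let $p$ be any distribution over $S_n$.
There is a Markov chain $Y_0,Y_1,\ldots,Y_{n-1}$ of GPL steps with $Y_{n-1}\sim p$.
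\end{theorem}

This is the general statement in Appendix E of \citet{zhang}, with the number of steps made explicit.
A uniform $Y_0$ gives the version in their main text.

\subsection{The Optimal Number of Steps}\label{sec:sharp}

With a little more work, the number of steps can be bounded independently of $n$.
Appendix~\ref{app:sharp} proves the following.

\begin{theorem}\label{thm:sharp}
The least $k$ such that $k$ GPL steps can carry the uniform distribution to every target is $\min\{n-1,2\}$.
The least $k$ such that $k$ GPL steps can carry every initial distribution to every target is $\min\{n-1,3\}$.
\end{theorem}

The main experiments of \citet{zhang} use two to five reverse steps from a uniform start.
Thus these short schedules already reach every distribution when the scores are unrestricted.

\section{Conclusion}

The universality of GPL diffusion follows from the chain rule, because a GPL step can copy a prefix and sample one more entry.
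The alias method further shows that two steps from uniform noise are enough.
It remains to understand which targets can be reached when the scores must be computed by a small network.

\appendix

\section{The Short Proof of Universality}\label{app:main}

\begin{mainagain}
Let $Y_0\in S_n$ have any distribution, and let $p$ be any distribution over $S_n$.
There is a Markov chain $Y_0,Y_1,\ldots,Y_{n-1}$ of GPL steps with $Y_{n-1}\sim p$.
\end{mainagain}

As an illustration, take the target used as an example by \citet{zhang}, namely $p(123)=\frac14$, $p(132)=\frac12$ and $p(231)=\frac14$.
From state $y$, our weight matrices are
\[
\underbrace{\begin{pmatrix}3/4&1/4&0\\1&1&1\\1&1&1\end{pmatrix}}_{\text{step 1}},\qquad
\underbrace{\begin{pmatrix}1&0&0\\0&1/3&2/3\\1&1&1\end{pmatrix}}_{\text{step 2, if }y(1)=1},\qquad
\underbrace{\begin{pmatrix}0&1&0\\0&0&1\\1&1&1\end{pmatrix}}_{\text{step 2, if }y(1)=2}.
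\]
They produce $123$, $132$ and $231$ with probabilities $\frac34\cdot\frac13$, $\frac34\cdot\frac23$ and $\frac14\cdot1$.

\begin{proof}
Let $Z\sim p$. At step $t$, from state $y$, use the scores
\begin{equation}\label{eq:scores}
s_{ij}=\begin{cases}
\log\Prob\big(Z(i)=j\mid Z_{<t}=y_{<t}\big)&\text{if }i\le t,\\
0&\text{if }i>t.
\end{cases}
\end{equation}
(If $\Prob(Z_{<t}=y_{<t})=0$, use $s=0$ instead.)
Under Eq.~\eqref{eq:scores}, each row $i<t$ puts all its weight on $y(i)$, so the sampler copies $y_{<t}$.
Since $Z$ is a permutation, row $t$ gives no weight to the copied values, so entry $t$ is drawn exactly from the law of $Z(t)$ given $Z_{<t}=y_{<t}$.
The later rows have positive weights, so the sampler completes the permutation.

We show by induction that $(Y_t)_{\le t}$ has the law of $Z_{\le t}$, which is vacuous for $t=0$.
If it holds for $t-1$, then step $t$ almost surely uses Eq.~\eqref{eq:scores}.
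Hence, for every possible value $a$ of $Z_{<t}$ and every $j\in[n]$,
\[
\Prob\big((Y_t)_{\le t}=(a,j)\big)
=\Prob(Z_{<t}=a)\,\Prob\big(Z(t)=j\mid Z_{<t}=a\big)
=\Prob\big(Z_{\le t}=(a,j)\big).
\]
These probabilities sum to one, so the claim holds for $t$.
A permutation is determined by its first $n-1$ entries, so $Y_{n-1}\sim p$.
\end{proof}

\section{Results on the Number of Steps}\label{app:sharp}

Theorem~\ref{thm:sharp} needs two lemmas.
The first is the decomposition behind the alias method \citep{walker,kronmal}.

\begin{lemma}\label{lem:alias}
A nonnegative vector $w\in\R^m$ whose entries sum to $m$ is a sum of $m$ probability vectors, each with at most two nonzero entries.
\end{lemma}

\begin{proof}
This is clear for $m=1$.
For $m\ge2$, choose $a\ne b$ with $w_a\le1\le w_b$.
Subtract from $w$ the probability vector with mass $w_a$ at $a$ and $1-w_a$ at $b$.
The remainder is nonnegative, vanishes at $a$, and sums to $m-1$.
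Apply induction to the other $m-1$ coordinates.
\end{proof}

The second lemma drives the lower bounds.
Let $A_n\subset S_n$ be the set of even permutations.

\begin{lemma}\label{lem:even}
A GPL distribution whose support lies in $A_n$ is a point mass.
\end{lemma}

\begin{proof}
Otherwise, choose distinct $\sigma,\pi$ in the support with the longest possible common prefix.
Let $i$ be the first position where they differ, and put $a=\sigma(i)$ and $b=\pi(i)$.
Every prefix that the sampler can produce extends to an element of the support.
By maximality, therefore, along both $\sigma$ and $\pi$, each row after the $i$-th has exactly one unused value of positive weight.

Two permutations cannot differ in just one position, so let $\ell>i$ be the next position where they differ.
Just before row $\ell$, the unused values are $R\cup\{b\}$ for $\sigma$ and $R\cup\{a\}$ for $\pi$, for a common set $R$.
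If a value in $R$ had positive weight in row $\ell$, both would choose it.
Hence $\sigma(\ell)=b$ and $\pi(\ell)=a$.
From then on the unused sets coincide, and so do the forced choices.
Thus $\sigma$ and $\pi$ differ by a transposition and cannot both be even.
\end{proof}

\begin{sharpagain}
The least $k$ such that $k$ GPL steps can carry the uniform distribution to every target is $\min\{n-1,2\}$.
The least $k$ such that $k$ GPL steps can carry every initial distribution to every target is $\min\{n-1,3\}$.
\end{sharpagain}

\begin{proof}
\emph{Upper bounds.}
Theorem~\ref{thm:main} gives the bound $n-1$, and one step with $s=0$ makes any distribution uniform.
It remains to reach a target $p$ from the uniform distribution in two steps.

Following \citet{zhang}, divide $S_n$ into $m=n!/2$ pairs $P_r=\{\sigma_r,\pi_r\}$ according to the first $n-2$ entries.
Every distribution on one pair is GPL: let the first $n-2$ rows force the common prefix, let row $n-1$ give the two remaining values their required probabilities, and let the last row have zero scores.
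Let $p_r$ be $p$ conditioned on $P_r$, or any distribution on $P_r$ if $p(P_r)=0$, so that $p=\sum_r p(P_r)\,p_r$.
Lemma~\ref{lem:alias}, applied to $w_r=m\,p(P_r)$, yields $a_r,b_r\in[m]$ and $\lambda_r\in[0,1]$ with
\begin{equation}\label{eq:alias}
p=\frac1m\sum_{r=1}^m\big(\lambda_r\,p_{a_r}+(1-\lambda_r)\,p_{b_r}\big).
\end{equation}
In the first step, move from either element of $P_r$ to $\sigma_r$ with probability $\lambda_r$, and to $\pi_r$ otherwise.
In the second, draw from $p_{a_r}$ if the state is $\sigma_r$, and from $p_{b_r}$ if it is $\pi_r$.
From any state, each step draws from a single pair, so both are GPL steps.
Each pair starts with mass $1/m$, so the final distribution is $p$ by Eq.~\eqref{eq:alias}.

\emph{Lower bounds.}
Zero steps never suffice, which settles $n=2$.
Suppose that $k\ge1$ steps reach a target $p$ supported in $A_n$.
By Lemma~\ref{lem:even}, the last step is deterministic at every state of positive probability.
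Hence $p$ is the law of $f(Y_{k-1})$ for some map $f:S_n\to A_n$.

If $Y_0$ is uniform and $k=1$, every value of $p$ is then a multiple of $1/n!$.
For $n\ge3$ we have $|A_n|\ge3$, so some targets on $A_n$ have irrational values and are missed.

Finally, let $n\ge4$, let $Y_0$ be constant, and let $k=2$.
Then $Y_1\sim\GPL_s$ for a single matrix $s$.
Fix $f$ and the positions of the entries $-\infty$ in $s$; there are finitely many such choices.
Eq.~\eqref{eq:gpl} does not depend on the finite scores in the last row, and is unchanged when a constant is added to a row.
The law of $f(Y_1)$ is therefore a smooth function of at most $(n-1)^2$ real parameters.
The simplex of distributions on $A_n$ has dimension
\[
n!/2-1\ \ge\ n(n-1)-1\ >\ (n-1)^2.
\]
Finitely many smooth images of spaces of lower dimension have measure zero in this simplex, so some target is missed.
\end{proof}

\section{Limitations}

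Like the original theorem, our results concern what the transitions can represent.
They allow scores of $-\infty$ and arbitrary dependence on the state, and they give no bound on network size or training cost.
The transitions we construct need not reverse a riffle shuffle.
The lower bounds in Theorem~\ref{thm:sharp} apply to exact representation only.

\end{document}
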